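\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\lap}{\textsf{LAP}}
\newcommand{\la}{\textsf{LA}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\spnewtheorem{clm}{Claim}{\bfseries}{\itshape}

\begin{document}
\title{Lookahead Auctions with Pooling:\\ A Tight $2/3$ Bound for Independent Bidders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Tight Bound for Lookahead Auctions with Pooling}
\institute{}
\maketitle

\begin{abstract}
A lookahead auction with pooling (\lap) sells one item through a common ascending price, which is allowed to jump, followed by a personalized offer to the last remaining bidder. Feldman, Gravin, Tang and Wald introduced this format and showed that, for independent bidders, the fraction of the optimal revenue it guarantees lies between $4/7$ and $3/4$. We show that the exact guarantee is $2/3$. For any number of bidders with independent values from continuous distributions of bounded support, regular or not, some \lap\ earns at least $2/3$ of the optimal revenue. No larger constant is possible, even for two regular bidders. Our auction jumps only when at most three bidders are active. We also show that auctions that jump only when two bidders are active, as the earlier one does, cannot guarantee more than $0.652$.
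\end{abstract}

\section{Introduction}

A seller has one item and faces $n$ bidders, whose private values are drawn independently from known distributions. Myerson~\cite{Myerson81} found the truthful auction that maximizes her expected revenue. It ranks the bidders by their ironed virtual values, so each bid is measured on its own scale and the highest bidder may lose to a lower one. This has motivated the search for simpler and more symmetric formats that keep most of the revenue~\cite{HR09}.

\paragraph{Lookahead auctions.}
In Ronen's lookahead auction (\la)~\cite{Ronen01}, one price rises for everybody until a single bidder is left, and only that bidder receives a personalized offer. This earns half of the optimal revenue, and no more in the worst case, even for independent values.

Feldman, Gravin, Tang and Wald~\cite{FGTW22} let the common price jump, which pools all the values that the jump passes over. They called the resulting format \emph{lookahead with pooling} (\lap). For independent values they proved that it guarantees $4/7$ of the optimal revenue and cannot guarantee more than $3/4$. We close this gap. The right constant is suggested by a rescaling of their Example~1.

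\begin{example}\label{ex:main}
Let $v_1=1$, and let $v_2$ be $2/\eps$ with probability $\eps$ and $2$ otherwise. Offering the price $2/\eps$ to bidder~2 and then the price $1$ to bidder~1 earns $3-\eps$. An \la\ earns $2$, since bidder~2 is always the last one left. A jump from $1$ to $2/\eps$ secures a payment of $1$. However, if bidder~2 survives the jump, truthfulness lets the seller charge her only the midpoint of the two prices. The revenue is $2-\eps/2$, so pooling does not help.
\end{example}

\subsection{Our Results}

As in~\cite{FGTW22}, value distributions are continuous and have bounded support. Our main result says that Example~\ref{ex:main} is the worst case.

\medskip\noindent\textbf{Theorem:}
For any number of independent bidders with continuous, bounded value distributions, some \lap\ earns at least $\frac23$ of the optimal revenue. It jumps only when at most three bidders are active.
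\medskip

The auction of~\cite{FGTW22} waits until two bidders remain before it considers a jump. Ours may jump one departure earlier. A sole survivor then pays for two thirds of the price increase instead of one half. The heart of the proof is a dichotomy: at the moment the third-highest bidder leaves, either the remaining pair yields $2/3$ of a suitable upper bound, or the three bidders together already did.

Two negative results show that neither the constant nor the number three can be improved.

\medskip\noindent\textbf{Theorem:}
For every $n\ge2$, \lap\ cannot guarantee more than $\frac23$ of the optimal revenue, even for independent regular bidders. If jumps are allowed only when two bidders are active, it cannot guarantee more than $\frac{73}{112}<0.652$ for three independent (not necessarily regular) bidders.

\subsection{Related Work}

The closest work is~\cite{FGTW22}, and we know of no later improvement of its bounds. We borrow its strategy of conditioning on the departed bidders and bounding their contribution by the current price. The two-bidder estimates in Lemma~\ref{lem:plans}(a,b) also come from that paper, as does the observation that the estimates in~(b) combine to give $2/3$ on part of the parameter range. The same paper shows that \lap\ guarantees only $1/2$ for correlated values, so independence is needed. Our upper bound on the optimal revenue is the Lagrangian form of the ex-ante relaxation, familiar from prophet inequalities and posted pricing~\cite{SC84,CHMS10}.

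The $k$-lookahead auction, analyzed for correlated values by Dobzinski, Fu and Kleinberg~\cite{DFK11} and by Chen, Hu, Lu and Wang~\cite{CHLW11}, runs an optimal auction among the $k$ highest bidders. It may discriminate freely among them, so its guarantees do not transfer to \lap. For identically distributed independent values, Sornwanee~\cite{Sor26} shows that an ascending price followed by an optimal final offer guarantees about $0.682$ of the optimal revenue.

\section{Preliminaries}

There are $n\ge2$ bidders with independent values $v_i\in[0,\bar v]$ and quasi-linear utilities. Each function $Q_i(v)=\Pr[v_i\ge v]$ is continuous. We write $\opt$ for the largest expected revenue of a mechanism that is dominant-strategy incentive compatible (DSIC) and ex-post individually rational (IR), and $y^+$ for $\max\{y,0\}$.

\paragraph{Lookahead auctions with pooling.}
Bidder $i$ is \emph{active} at cutoff $c$ if $v_i\ge c$. The best take-it-or-leave-it offer to such a bidder earns
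\[
m_i(c)=\max_{v\ge c}\,vQ_i(v)/Q_i(c)\ \ge\ c .
\]

\begin{definition}[\lap~\cite{FGTW22}]
The cutoff starts at $0$. While at least two bidders are active, the seller raises it, either continuously or by a jump, based on what she has observed so far. If a continuous rise leaves one active bidder, that bidder receives the best offer. A jump from $c$ to $\theta$ with $k$ active bidders has three possible outcomes.
\begin{itemize}
\item If nobody survives, a uniformly random one of the $k$ bidders buys at price $c$.
\item If only bidder $i$ survives, she is offered the price $c$ with probability $1/k$, and otherwise a price attaining $m_i(\theta)$. The expected revenue is $\frac ck+(1-\frac1k)m_i(\theta)$.
\item If two or more survive, the auction continues.
\end{itemize}
\end{definition}

Every \lap\ is DSIC and IR~\cite[Theorem 1]{FGTW22}.

\paragraph{States and plans.}
A \emph{state} $(S,c)$ consists of a cutoff $c$ and a set $S$ of active bidders, with $Q_i(c)>0$ for $i\in S$. Revenue in a state always means expected revenue conditioned on $v_i\ge c$ for all $i\in S$.

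A \emph{plan} for a state is a continuation of the auction that uses three \emph{checkpoints} in $[c,\bar v]$, not necessarily distinct. It repeatedly picks a later checkpoint and moves there, continuously or by a jump, and it ends with a continuous rise. Each choice may depend on the current checkpoint and on who is active there. A move of length zero does nothing.

There are finitely many such decision trees. The distributions have no atoms, so the revenue of each tree is continuous in $c$ and in the checkpoints. By compactness, the best revenue $V(S,c)$ of a plan is attained and is continuous in $c$.\footnote{Taking the first optimal tree, with its lexicographically least optimal checkpoints, selects a best plan measurably in $c$.}

We use two simple facts throughout. First, every plan earns at least its starting cutoff. Second, to bound the revenue of a continuous move to $\theta$ from below, we may pretend that the cutoff always reaches $\theta$, collecting $0$ if nobody is active there and $m_i(\theta)$ if only $i$ is. Indeed, if the auction stops earlier, the best offer is at least as good as any offer of $\theta$ or more.

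\paragraph{An upper bound on the optimal revenue.}
For $\lambda\ge c$ define
\[
U_\lambda(S,c)=\lambda+\sum_{i\in S}\ \max_{c\le v\le\bar v}\ (v-\lambda)\frac{Q_i(v)}{Q_i(c)} .
\]

\begin{lemma}\label{lem:bench}
Fix values of at most $c$ for the bidders outside $S$, and condition on $v_i\ge c$ for all $i\in S$. For every $\lambda\ge c$, every DSIC and IR mechanism has conditional expected revenue at most $U_\lambda(S,c)$.
\end{lemma}
\begin{proof}
Subtract from each bidder's payment $\lambda$ times her allocation. This removes at most $\lambda$ in total. By IR, what remains for a bidder outside $S$ is at most $0$. Now take $i\in S$ and fix all other values. By Myerson's characterization~\cite{Myerson81}, her allocation $g(v)$ is nondecreasing and her payment is at most $vg(v)-\int_c^v g$. This is the payment in a lottery over posted prices in $[c,\bar v]$ that has the same allocation almost surely. So her expected remainder is at most the $i$-th maximum above. \qed
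\end{proof}

\section{\lap\ for Independent Valuations}

\begin{theorem}\label{thm:main}
For any number of independent bidders with continuous, bounded value distributions, there is a \lap\ with revenue at least $\frac23\opt$ that jumps only when at most three bidders are active.
\end{theorem}

The theorem rests on two lemmas. The first handles a pair of bidders whose revenue potential is large compared with the cutoff. The second is our main lemma.

\begin{lemma}\label{lem:heavy}
If $|S|=2$ and $U_c(S,c)\ge3c$, then $V(S,c)\ge\frac23U_\lambda(S,c)$ for some $\lambda\ge c$.
\end{lemma}

\begin{lemma}\label{lem:main}
Let $(S,c)$ be a state with $|S|=3$ and $c>0$, and let $P\subset S$ be any pair. Then $V(S,c)\ge\frac23U_c(S,c)$, or $V(P,c)\ge\frac23U_\lambda(P,c)$ for some $\lambda\ge c$.
\end{lemma}

We derive the theorem now and prove the lemmas in the next two subsections.

\begin{proof}[of Theorem~\ref{thm:main}]
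For $n=2$, apply Lemmas~\ref{lem:heavy} and~\ref{lem:bench} with $c=0$. For $n\ge3$, use the following \lap.
\begin{enumerate}
\item Raise the cutoff continuously until three bidders remain.
\item Keep raising it. At the first cutoff $c$ at which their set $S$ satisfies $V(S,c)\ge\frac23U_c(S,c)$, start a best plan for $(S,c)$.
\item If one of the three leaves before this happens, start a best plan for the other two at that moment.
\end{enumerate}
The condition in Step~2 is closed, so if it is ever met there is a first such cutoff. In Step~3 the cutoff is almost surely positive, and the three bidders form a state at that cutoff in which the condition fails. So Lemma~\ref{lem:main} applies. In both steps, the plan starts in a state $(S,c)$ with $V(S,c)\ge\frac23U_\lambda(S,c)$ for some $\lambda\ge c$.

Fix this set $S$ and the values outside it. These values determine the only cutoff $c$, if any, at which a plan can start with active set $S$, and they are all at most $c$. Up to a null event, the plan does start there exactly when $v_i\ge c$ for all $i\in S$. Conditioned on this, our auction earns $V(S,c)$, and by Lemma~\ref{lem:bench} the optimal auction earns at most $U_\lambda(S,c)$. Taking expectations proves the theorem. \qed
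\end{proof}

\subsection{Revenue of Simple Plans}

Scale a state so that its cutoff is $1$, and replace the distributions by their conditional versions. A \emph{target} for bidder $i$ is a price $p\in[1,\bar v]$. It has \emph{probability} $x=Q_i(p)$, \emph{revenue} $r=px$ and \emph{excess} $a=r-x$.

In this subsection, two bidders have targets $p\le q$. The probability, revenue and excess are $(x,r,a)$ for the first bidder and $(z,R,b)$ for the second. Let $V_2$ be the best revenue of a plan with checkpoints in $\{p,q\}$ when only these two are active. Let $V_3$ be the same quantity when an arbitrary third bidder is active too. Let $y_0$ be the probability that the second bidder's value is at least $p$, and put
\[
y=\min\{y_0,R/p\},\qquad \delta=y-z,\qquad\text{so that}\quad 0\le\delta\le b/p .
\]

\begin{lemma}\label{lem:plans}
The following bounds hold.
\begin{enumerate}
\item[(a)] $V_k\ge1+(1-\frac1k)\max\{a,b\}$ for $k=2,3$.
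\item[(b)] $V_2\ge\max\{r,R,H\}$, where $H=r+R-\frac12(xR+zr)$.
\item[(c)] $V_2\ge E_2$ and $V_3\ge\max\{E_2,E_3\}$, where
\begin{align*}
E_2&=1+\tfrac12(a+b)-\tfrac12\delta(1-r),\\
E_3&=1+\tfrac23(a+b)-\tfrac16(xb+za)-\tfrac13\delta(2-2x-a).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Jump to $p$. Every outcome earns at least $1$, and every outcome in which the first bidder survives earns at least $1+(1-\frac1k)(p-1)$. The same argument applies to $q$.

(b) Moving continuously to a target earns at least that price whenever its owner reaches it. This gives $r$ and $R$. For $H$, move continuously to $p$, and jump to $q$ if both bidders are still active. By~(a), scaled to cutoff $p$, this earns at least
\[
x(1-y_0)p+(1-x)R+x\big(y_0p+\tfrac12z(q-p)\big)=H .
\]

(c) Let $0\le\eta\le1-\frac1k$. Jump to $p$. If both bidders survive, jump to $q$, and otherwise make no more jumps. Whatever the third bidder does, the conditional revenue is at least
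\begin{itemize}
\item $1$ if neither of the two survives the first jump;
\item $1+\eta(p-1)$ if the first does and the second does not;
\item $1+\eta(\max\{p,R/y_0\}-1)$ if the second does and the first does not;
\item $p+\frac12(z/y_0)(q-p)$ if both do.
\end{itemize}
Since $xz(q-p)=xb-za$, the total is at least
\[
1+\eta a+(1-\eta)ay_0+\eta(1-x)\big(\max\{py_0,R\}-y_0\big)+\tfrac12(xb-za).
\]
This expression is nondecreasing in $y_0$ for $y_0\ge R/p$, so we may replace $y_0$ by $y=z+\delta$. The choices $\eta=\frac12$ and $\eta=\frac23$ give $E_2$ and $E_3$. \qed
\end{proof}

Part~(b) does not use the value of the cutoff, so it holds without scaling, including at $c=0$.

\begin{proof}[of Lemma~\ref{lem:heavy}]
By continuity, $U_\lambda(S,c)=3\lambda$ for some $\lambda\ge c$. Take as targets the prices attaining the two maxima in $U_\lambda$. Then $r+R=\lambda(2+x+z)$. If $r,R<2\lambda$, then $H\ge r+R-\lambda(x+z)=2\lambda$. So in every case Lemma~\ref{lem:plans}(b) gives $V(S,c)\ge2\lambda$. \qed
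\end{proof}

With three bidders, the bounds above can fall slightly short of $1+\frac12(a+b)$. The next lemma shows that, up to a term $z/6$, the seller recovers the shortfall if the third bidder is absent often enough. Its proof is in Appendix~\ref{app:mix}.

\begin{lemma}\label{lem:mix}
Let $G=1+\frac12(a+b)-\frac z6$ and $H'=H+\frac12(1-r)^+(1-R)^+$. For every $\xi\in[0,\frac23]$,
\[
\xi V_3+(1-\xi)V_2\ \ge\ \xi G+(1-\xi)H' .
\]
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:main}}

Scale so that $c=1$, and suppose that both conclusions fail. Give each bidder $i\in S$ a target $p_i>1$ that maximizes her excess, and write $(x_i,r_i,d_i)$ for its probability, revenue and excess. Let $P=\{A,B\}$ with $p_A\le p_B$, and let $C$ be the third bidder. Put $U=U_1(S,1)=1+d_A+d_B+d_C$. Then
\begin{equation}\label{eq:fail}
3V(P,1)<2(1+d_A+d_B),\qquad 3V(S,1)<2U .
\end{equation}
We will deduce that the lowest of the three targets is fairly high, and then that a jump to it earns $\frac23U$, which is a contradiction.

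\begin{clm}\label{cl:pair}
$r_A<1$, $x_A<\frac23$ and $d_B\ge1$.
\end{clm}
\begin{proof}
Use the notation of Lemma~\ref{lem:plans} for $A$ and $B$. Lemma~\ref{lem:heavy} gives $a+b<2$. Inserting the bounds $1+\frac b2$, $E_2$ and $H$ in the first inequality of~\eqref{eq:fail} gives, respectively,
\begin{gather*}
4a+b>2,\qquad 3\delta(1-r)>2-a-b,\\
x(2-b)+z(2-a-2x)<\tfrac23(2-a-b).
\end{gather*}
The second inequality gives $r<1$. Hence $2-a-2x>0$, and the third gives $x<\frac23$. Suppose that $b<1$. Then $\frac14<a<1$ and $\delta\le1/p=(r-a)/r$, so
\[
3\delta(1-r)\le3\Big(1+a-r-\frac ar\Big)\le3(1-\sqrt a)^2\le1-a<2-a-b .
\]
This contradicts the second inequality. \qed
\end{proof}

From now on, call the bidders $A$ and $C$ by the names $1$ and $2$, in an order such that $p_1\le p_2$. Thus $p_1$ is the lowest of the three targets. Write
\begin{gather*}
p=p_1=1+t,\qquad (\xi,d)=(x_1,d_1),\\
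(x,r,a)=(x_2,r_2,d_2),\qquad (z,R,b)=(x_B,r_B,d_B).
\end{gather*}
Then $d=\xi t$, $R=b+z\ge1+z$ and $U=1+d+a+b$. Also $a\xi\ge xd$, because $p_2\ge p_1$. Define
\[
u=Q_2(p),\quad w=Q_B(p),\quad \mu=(u-r/p)^+,\quad \nu=(w-R/p)^+ .
\]

\paragraph{Two ways to reach the lowest target.}
Let $T$ be the random set of bidders active at $p$. For $|T|\ge2$, let $V_T$ be the best revenue from $(T,p)$ with checkpoints in $\{p,p_2,p_B\}$. Let $V_{\{i\}}=m_i(p)$ and $V_\emptyset=0$. Moving continuously to $p$ and then continuing in this way earns at least $W=\mathbf E[V_T]$. Jumping to $p$ earns $J$, which is the same expectation with $V_\emptyset$ replaced by $1$ and $V_{\{i\}}$ by $\frac13+\frac23V_{\{i\}}$. Both $W$ and $J$ are at most $V(S,1)$. To bound them from below, define
\begin{align*}
X&=1-(1-x)(1-\xi),\\
\Gamma(\beta)&=a(1-\tfrac32\xi)+d(1-\tfrac32x)-\beta(1-\tfrac32X),\\
Z&=2(1-\xi-d)-\tfrac32(1-\xi)r,\\
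\Delta(u,w)&=(1-u)(1-w)(1-\xi-d)\\
&\qquad+(1-\xi)\big[(1-w)(1-r)-(1-u)(R-1)\big].
\end{align*}

\begin{clm}\label{cl:WJ}
If $\xi\le\frac23$ and $a\le1$, then
\begin{align}
3W-2U&\ge\Gamma(2-R)+zZ,\label{eq:W}\\
3J-2U&\ge\Gamma(2-R)+zZ+\Delta(u,w)\notag\\
&\qquad+p(1-\xi)\big[2(1-w)\mu+2(1-u)\nu+\tfrac32\mu\nu\big].\label{eq:J}
\end{align}
\end{clm}
\begin{proof}
For single survivors, $V_{\{1\}}\ge p$, $uV_{\{2\}}\ge r+p\mu$ and $wV_{\{B\}}\ge R+p\nu$. By Lemma~\ref{lem:plans}(a),
\[
uV_{\{1,2\}}\ge up+\tfrac12(r-px),\qquad wV_{\{1,B\}}\ge wp+\tfrac12(R-pz).
\]
When $2$ and $B$ are both active at $p$, apply Lemma~\ref{lem:mix} to them. After scaling by $p$, their targets have probabilities $x/u$ and $z/w$, and revenues $r/(pu)$ and $R/(pw)$. Multiplying by $puw$ gives
\begin{multline*}
uw\big[\xi V_{\{1,2,B\}}+(1-\xi)V_{\{2,B\}}\big]
\ge\xi\Big[puw+\frac{w(r-px)+u(R-pz)}2-\frac{pz}6\Big]\\
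+(1-\xi)\Big[wr+uR-\frac{xR+zr}2+\frac{p\mu\nu}2\Big].
\end{multline*}
Only the last term of $G$ depends on the order of the two targets. If $p_2\le p_B$, it costs $puz/6\le pz/6$. If $p_2>p_B$, it costs $pwx/6$, which is again at most $pz/6$, because $a\le1\le b$ then implies $x\le z$.

Sum over $T$, and discard the terms containing $\mu$ or $\nu$. This gives $W\ge W_0$, where
\[
W_0=\xi\Big[p+\frac{r-px+R-pz}2-\frac{pz}6\Big]+(1-\xi)\Big[r+R-\frac{xR+zr}2\Big].
\]
Substituting $\xi p=\xi+d$, $r=x+a$ and $U=1+d+a+R-z$ shows that $3W_0-2U=\Gamma(2-R)+zZ$. Keeping all the terms, the same estimates give
\begin{multline*}
3J-3W_0\ge(1-u)(1-w)\big(3(1-\xi)-d\big)\\
+(1-\xi)\big[(1-w)(u-r+2p\mu)+(1-u)(w-R+2p\nu)+\tfrac32p\mu\nu\big].
\end{multline*}
The terms without $\mu$ or $\nu$ add up to $\Delta(u,w)$. \qed
\end{proof}

\paragraph{Consequences of the failure of the continuous move.}
Put $\tilde a=a/(1-x)$ and $\tilde d=d/(1-\xi)$.

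\begin{clm}\label{cl:region}
We have $X<\frac23$ and $Z>0$, and the root $\beta$ of $\Gamma$ satisfies
\begin{equation}\label{eq:beta}
\tilde a+\tilde d\le\beta<2-R\le1 .
\end{equation}
\end{clm}
\begin{proof}
First assume that
\begin{equation}\label{eq:closed}
X\le\tfrac23,\qquad Z\ge0,\qquad a\le1 .
\end{equation}
We show that $3W<2U$ then implies~\eqref{eq:beta} and makes all three inequalities strict.

By~\eqref{eq:W}, $\Gamma(2-R)<0$. The first two terms of $\Gamma$ are nonnegative, so $X<\frac23$ and $\beta<2-R$. Moreover, $1-\frac32X$ is at most both $(1-x)(1-\frac32\xi)$ and $(1-\xi)(1-\frac32x)$. This gives $\beta\ge\tilde a+\tilde d$, and in particular $a<1$.

The inequality $Z>0$ is equivalent to $1-\tilde d>\frac34r$. Dividing $\Gamma(1)<0$ by $1-\xi$ gives
\[
(1-\tilde d)(1-\tfrac32x)>a+\frac{\xi(1-a)}{2(1-\xi)} .
\]
If $a\le\frac14$, then $\xi(1-a)\ge3a\xi\ge3xd$. The right side is then at least $a+\frac32x\tilde d$, and so $1-\tilde d>a+\frac32x\ge r$. If $\frac14\le a\le1$, the right side is at least
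\[
a\ge\tfrac18(1+\tfrac32a)^2\ge\tfrac34(a+x)(1-\tfrac32x),
\]
where the last step is the AM--GM inequality. In both cases $Z>0$.

It remains to justify~\eqref{eq:closed}. For $\kappa\in[0,1]$, delete bidder $C$ from $T$ independently with probability $1-\kappa$. This multiplies $(\xi,d)$ by $\kappa$ if $C$ is bidder~1, and $(x,r,a,u)$ by $\kappa$ if $C$ is bidder~2. It leaves the targets and the numbers $V_T$ unchanged. So Claim~\ref{cl:WJ} and the argument above hold for every $\kappa$, with $U=1+d_A+d_B+\kappa d_C$.

The quantity $3W-2U$ is affine in $\kappa$. It is negative at $\kappa=1$ by~\eqref{eq:fail}. At $\kappa=0$ we have $W\le V(P,1)$, so by~\eqref{eq:fail} it is negative there too. Hence it is negative for all $\kappa$. The set of $\kappa$ satisfying~\eqref{eq:closed} is closed, and it contains $0$ by Claim~\ref{cl:pair}. It is also open in $[0,1]$, since the inequalities are strict wherever they all hold. So it contains $1$. \qed
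\end{proof}

In particular, $r<1$ and $\xi+d<1$, and Claim~\ref{cl:WJ} applies. From now on, $\beta$ denotes the root of $\Gamma$.

\paragraph{Consequences of the failure of longer jumps.}
Next we use the plans that jump over the target of bidder~1.

\begin{clm}\label{cl:skip}
$a+d>\frac12$ and $5x\ge1+\beta-6d$.
\end{clm}
\begin{proof}
Lemma~\ref{lem:plans}(a) and~\eqref{eq:fail} give $3+2b<2U$, which is the first inequality. Let $\alpha=\frac12-d$, so that $\alpha<a$. Since $R<2-\beta$, it suffices to prove $6\alpha\le5x+R$. Suppose instead that $\alpha>(5x+R)/6$, so that $\frac16<\alpha\le\frac12$. Apply the bound $E_3$ to bidders $2$ and $B$, and use $3E_3<2U$.

\smallskip\noindent\textbf{Case 1:} $p_2\le p_B$. We get
\[
2\alpha<\frac{xb+za}2+\delta(2-2x-a)=\frac{xR}2+y(2-2x-a)-z(2-\tfrac32r).
\]
Since $r<1$, $y\le Rx/(x+a)$ and $a>\alpha$, it follows that
\[
2\alpha<Rx\Big(\frac{2-x}{x+a}-\frac12\Big)\le Rx\Big(\frac{2-x}{x+\alpha}-\frac12\Big).
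\]
That is, $\Psi(\alpha)=2\alpha(x+\alpha)-Rx(2-\frac32x-\frac12\alpha)$ is negative. But $\Psi$ is increasing on $[0,\infty)$, and since $R\ge1$,
\[
36\,\Psi\Big(\frac{5x+R}6\Big)=(110+69R)x^2-(40-3R)Rx+2R^2\ge179x^2-37Rx+2R^2 .
\]
This is positive because $37^2<8\cdot179$, a contradiction.

\smallskip\noindent\textbf{Case 2:} $p_2>p_B$. Now $2\alpha<\frac12(xb+za)+\delta(2-2z-b)$ with $0\le\delta\le a/p_B\le za$. Here $xb\le za$ and $2-2z-b\le1$, so $\alpha<za$. By~\eqref{eq:beta},
\[
z+a\le(R-1)+(\beta-d)<\tfrac12+\alpha .
\]
Hence $4\alpha<(\frac12+\alpha)^2$, which is false on $[\frac16,\frac12]$. \qed
\end{proof}

\paragraph{The lowest target is high.}
By~\eqref{eq:beta} and Claim~\ref{cl:skip}, $\frac12<\beta<1$. Put $\hat R=2-\beta$, so that $1\le R<\hat R$.

\begin{clm}\label{cl:high}
$p\ge\frac43$, $t^2\ge1-\beta$ and $p\ge\hat R^2$.
\end{clm}
\begin{proof}
Write $\beta=0.7+e$ with $-0.2<e<0.3$, and let $\tau=5\beta-2.1=1.4+5e>0$. We first show that $t>1/\tau$. Suppose not, so that $\xi\ge\tau d$.

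Keep $\beta$ fixed and view $\Gamma(\beta)$ as a polynomial in $a,d,\xi,x$. Its partial derivatives are
\[
1-\tfrac32\xi,\qquad 1-\tfrac32x,\qquad \tfrac32\big(\beta(1-x)-a\big),\qquad \tfrac32\big(\beta(1-\xi)-d\big).
\]
They are nonnegative by Claim~\ref{cl:region}, and they stay so when the variables decrease. Let $s=\min\{d,\frac12\}$. By Claim~\ref{cl:skip}, replacing $(a,d,\xi,x)$ by $(\frac12-s,\ s,\ \tau s,\ \frac15(1+\beta-6s))$ increases no variable. The last entry may be negative, which does no harm. Expanding the result gives
\[
0=10\,\Gamma(\beta)\ge c_0-c_1s+c_2s^2,
\]
where, with exact decimals,
\begin{align*}
c_0&=5-7\beta+3\beta^2=1.57-2.8e+3e^2,\\
c_1&=3+21\beta+\tau(7.5-12\beta+3\beta^2)=18.498+12.93e-34.8e^2+15e^3,\\
c_2&=18+\tau(15+18\beta)=56.64+163.2e+90e^2 .
\end{align*}
However, $c_2>0$ and
\begin{align*}
4c_0c_2-c_1^2={}&13.523196-87.83028e+537.3159e^2\\
&+e^2\big(1295.388e-518.94e^2+1044e^3-225e^4\big).
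\end{align*}
The last bracket is at least $-260-47-9-2=-318$. So the whole expression is at least $13.5-88|e|+219e^2$, which is positive because $88^2<4\cdot13.5\cdot219$. Thus $c_0-c_1s+c_2s^2>0$, a contradiction.

The three statements follow from $t>1/\tau$. The first holds because $\tau<3$. The second holds because
\[
\tau^2(1-\beta)=\tfrac15\tau^2(2.9-\tau)\le\tfrac15\cdot\tfrac4{27}\cdot2.9^3<1 .
\]
The third holds because
\[
\tau(\hat R^2-1)=0.966-0.19e-11.6e^2+5e^3\le0.966-0.19e-10e^2<1 .
\]
\qed
\end{proof}

\paragraph{The jump to the lowest target succeeds.}
Let $\bar u=u-\mu\in[x,r/p]$ and $\bar w=w-\nu\le R/p$. Using $R\ge1$ and $1-r\le1-u+\mu$, we get
\[
\Delta(\bar u,\bar w)-\Delta(u,w)\le(1-\xi)\big[(1-w)\mu+2(1-u)\nu+2\mu\nu\big].
\]
Since $p\ge\frac43$, the last term of~\eqref{eq:J} is at least this large. As $Z>0$, we conclude that
\begin{equation}\label{eq:last}
3J-2U\ge\Gamma(2-R)+\Delta(\bar u,\bar w).
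\end{equation}
Put $\sigma=(\bar u-x)/(1-x)$. Then $0\le\sigma\le\tilde a/p\le\beta/p$. By~\eqref{eq:beta} and $R\le p$,
\begin{align*}
\frac{\Delta(\bar u,\bar w)}{1-X}&=(1-\bar w)\big[(1-\sigma)(1-\tilde d)+1-\tilde a\big]-(1-\sigma)(R-1)\\
&\ge\Big(1-\frac Rp\Big)(\hat R-\sigma)-(1-\sigma)(R-1).
\end{align*}
Also $\Gamma(2-R)=-(\hat R-R)(1-\frac32X)\ge-(\hat R-R)(1-X)$. So~\eqref{eq:last} gives
\[
\frac{3J-2U}{1-X}\ \ge\ \Phi(R),\qquad\text{where}\quad\Phi(\rho)=1-\frac{\rho\hat R}p-\sigma\Big(2-\rho-\frac\rho p\Big).
\]
The function $\Phi$ is affine, and Claim~\ref{cl:high} shows that it is nonnegative at both ends of $[1,\hat R]$:
\begin{align*}
\Phi(1)&\ge1-\frac{\hat R}p-\frac\beta p\Big(1-\frac1p\Big)=\frac{t^2-(1-\beta)}{p^2}\ge0,\\
\Phi(\hat R)&=\Big(1-\frac{\hat R^2}p\Big)\Big(1-\frac\sigma{\hat R}\Big)+\sigma\Big(\hat R+\frac1{\hat R}-2\Big)\ge0 .
\end{align*}
Hence $V(S,1)\ge J\ge\frac23U$. This contradicts~\eqref{eq:fail} and proves Lemma~\ref{lem:main}. \qed

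\section{Limits of \lap\ for Independent Valuations}

For a small $\eps>0$ and $b\in\{\frac32,2\}$, let $\mathcal E_b$ be the distribution with $Q(v)=\min\{1,b/v\}$ for $v\le1/\eps$, whose remaining mass is uniform on $[1/\eps,1/\eps+1]$. It is continuous. It is also regular, meaning that its virtual value $v+Q(v)/Q'(v)$ is nondecreasing on its support. Every posted price earns at most $b$ from it, and the price $1/\eps$ earns exactly $b$.

\begin{theorem}\label{thm:upper}
For every $n\ge2$ and every small $\eps>0$, there are $n$ independent bidders with continuous, bounded, regular distributions such that $\opt\ge3-2\eps$ and every \lap\ earns at most $2+\eps$.
\end{theorem}
\begin{proof}
Let $v_1$ be uniform on $[1,1+\eps]$, let $v_2\sim\mathcal E_2$, and let all other values be uniform on $[0,\eps]$. Offering $1/\eps$ to bidder~2 and then $1$ to bidder~1 earns $3-2\eps$.

Consider any \lap, and fix the seller's random choices of moves and all values except $v_2$. The auction ends when bidder~1 leaves. Since $v_2\ge2>v_1$, the move in which this happens does not depend on $v_2$. If the move is continuous, the revenue is at most $2$. If it is a jump from $c$ with $k$ active bidders, the revenue is at most $c+2(1-\frac1k)$. For $k=2$ we have $c\le1+\eps$, and for $k\ge3$ we have $c\le\eps$. In every case the revenue is at most $2+\eps$. \qed
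\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:upper} show that the guarantee of \lap\ is exactly $\frac23$ for every $n\ge2$. Finally, we show that it cannot be reached by waiting for the last two bidders.

\begin{theorem}
For every small $\eps>0$, there are three independent bidders with continuous, bounded distributions such that every \lap\ that jumps only when two bidders are active earns at most $(\frac{73}{112}+O(\eps))\opt$.
\end{theorem}
\begin{proof}
Let $v_1$ be uniform on $[1-\eps,1]$. Let $v_2$ be uniform on $[1,1+\eps]$ with probability $0.9$ (``low''), and uniform on $[4,4+\eps]$ otherwise (``high''). Let $v_3\sim\mathcal E_{3/2}$. All bounds below hold up to an additive $O(\eps)$. Offering the prices $1/\eps$, $4$ and $1-\eps$ to bidders $3$, $2$ and $1$ in turn shows that $\opt\ge1.5+0.4+0.9=2.8$.

Bidder~1 leaves first. Fix $v_1$ and the seller's random choices of moves. This fixes the schedule of jumps for as long as the other two bidders are active. Let $\theta$ be the end of the jump that passes over $1+\eps$, or $\theta=1+\eps$ if there is none. Let $y=Q_3(\theta)$. If bidder~2 leaves in that jump, the revenue is at most $\frac74-\frac y2$. If she is low and leaves in another move, it is at most $\frac32$. So if $\theta>4+\eps$, the total is at most $\frac74$.

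Otherwise $\frac38\le y\le1$. Fix a high value $v_2\ge\theta$. With probability $1-y$, bidder~3 leaves in that jump, and the revenue is at most $\frac52$. The remaining event contributes at most $4y+\frac34$. Indeed, bidder~2 never pays more than $4$, and if she leaves during a continuous rise, the final offer earns $m_3(v_2)=v_2$. If she leaves in a jump, that jump starts at a cutoff of at most $4$ and adds at most half of $\frac32$ to the expectation. Thus every high value contributes at most $\frac{13}4+\frac32y$, and the total is at most
\[
0.9\max\{\tfrac32,\tfrac74-\tfrac y2\}+0.1\big(\tfrac{13}4+\tfrac32y\big).
\]
This is convex in $y$, and it equals $1.7875$ at $y=\frac38$ and $1.825$ at $y=1$. The ratio is therefore at most $1.825/2.8=73/112$. \qed
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

The inequality is affine in $\xi$, so it suffices to prove it for $\xi=0$ and $\xi=\frac23$.

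For $\xi=0$ we need $V_2\ge H'$. This is Lemma~\ref{lem:plans}(b) unless $r,R<1$. In that case, since $y\le R$,
\[
E_2-H=(1-r)\Big(1-\frac{R+y}2\Big)+\frac{a(1-R)}2\ge(1-r)(1-R),
\]
and so $V_2\ge E_2\ge H'$.

For $\xi=\frac23$ we need $2V_3+V_2\ge2G+H'$. If $r\ge1$, then $V_3\ge E_2\ge G$. If $R\ge3a$, then $V_3\ge1+\frac23b=G+\frac16(R-3a)\ge G$. In both cases we are done, because $V_2\ge H'$. So assume that $r<1$ and $R<3a$, and put $s=1-r$. Substituting $b=R-z$ and $\delta=y-z$ gives
\[
6(2E_3+E_2-2G-H)=(6-R)(1-x)-a-y(11s+4a)+z(8-6r).
\]
Since $y\le Rx/r$, this is at least
\[
f(R)=(6-R)(1-x)-a-\frac{Rx}r(11s+4a).
\]
It remains to show that $f(R)\ge0$ and $f(R)\ge3s(1-R)$. Both conditions are affine in $R$, so we check them at $R=0$ and $R=3a$. The first endpoint is immediate, as $f(0)=6s+5a$. For the second, write $a=\gamma r$ with $0\le\gamma\le1$. Using $r+s=1$,
\begin{align*}
f(3a)&=6s^2+(6-31\gamma+33\gamma^2)\,rs+\gamma(5-15\gamma+12\gamma^2)\,r^2,\\
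f(3a)-3s(1-3a)&=3s^2+(3-22\gamma+33\gamma^2)\,rs+\gamma(5-15\gamma+12\gamma^2)\,r^2 .
\end{align*}
We have $5-15\gamma+12\gamma^2\ge\frac5{16}$ for all $\gamma$. So each form is nonnegative whenever its middle coefficient is.

In the first form, the middle coefficient is at least $-\frac43$, and it is negative only if $\gamma>\frac3{11}$. In that case the discriminant is at most $\frac{16}9-24\cdot\frac3{11}\cdot\frac5{16}<0$. In the second form, the middle coefficient is at least $-\frac23$, and it is negative only if $\gamma>\frac3{22}$. In that case the discriminant is at most $\frac49-12\cdot\frac3{22}\cdot\frac5{16}<0$. Hence both forms are nonnegative. \qed

\end{document}
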